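# A short proof of the Chambolle–Lions theorem on constrained total variation minimization

Claude

*Autonomous unpublished manuscript*

**Summary.** We give an elementary proof of the theorem of Chambolle and Lions on image recovery by total variation minimization. The setting is theirs: a connected Lipschitz domain, a bounded operator $A$ on $L^p$ that preserves constants, data that can be approximated in $L^2$ by images of BV functions under $A$, and a positive noise level not exceeding the standard deviation of the data. The constrained problem then has a solution $u$, the function $Au$ is unique, and the problem is equivalent to a penalized one. The multiplier is unique when the bound on the noise level is strict. We define this multiplier by a formula and verify it by expanding two squares. No separation theorem, duality, subdifferential calculus or smoothing of $A$ is needed, and one argument covers all dimensions.

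*Mathematics Subject Classification (2020):* 68U10, 49J45, 65J20

## 1. Introduction

In the restoration method of Rudin, Osher and Fatemi [14], one observes on a domain $\Omega\subset\mathbb R^N$ a function

$$u_0=Au+n, \tag{1}$$

where $u$ is the unknown image, $A$ is a linear operator such as a blur, and $n$ is a noise with mean zero and known standard deviation $\sigma$. Among the images compatible with this information, one selects those whose total variation $J$ is least:

$$\text{Minimize } J(v)\quad\text{with}\quad \int_\Omega Av=\int_\Omega u_0\quad\text{and}\quad \|Av-u_0\|_2=\sigma. \tag{2}$$

Computations are usually carried out on the penalized problem

$$\text{Minimize } E_\lambda(v)=J(v)+\frac\lambda2\|Av-u_0\|_2^2, \tag{3}$$

where $\lambda\ge0$. For $\lambda=0$, and only then, the condition $\int_\Omega Av=\int_\Omega u_0$ is kept in (3), as in [6, Sect. 2.3].

Chambolle and Lions [6, Theorem 2.1] proved that (2) is solvable and equivalent to (3). They obtain the multiplier from the sum and chain rules for subdifferentials, applied when $A$ maps continuously into $L^2(\Omega)$. For $N\ge3$ their assumptions do not give this continuity, so they mollify $A$ and pass to the limit. A second approximation is used for the uniqueness of $\lambda$.

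The subdifferential argument is taken up, for operators on $L^2$, in [11]. Related results are proved through dual problems in [7] (in finite dimension) and [3] (in Hilbert spaces, under a strict convexity assumption). The shortest route we know from standard results is to apply the multiplier theorem under Slater's condition [12, Sect. 8.3]. This already avoids the mollification, but it rests on the separation of convex sets. It gives an unspecified multiplier, from which the other assertions must then be deduced.

We use instead the homogeneity of $J$, which leaves only one candidate, $\lambda=J(u)/\langle u_0-Au,Au\rangle$. This relation is equation (13) of [6], where it serves to prove uniqueness once a multiplier has been found. Here it is the definition of $\lambda$. A variation along a segment justifies the definition and yields both constraints of (2). A single identity then gives both directions of the equivalence and the uniqueness of $Au$.

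Section 2 contains the whole proof. In Sect. 3 we credit its ingredients and recover the complementary statements of [6].

We now fix the setting. The open set $\Omega$ is bounded, connected and Lipschitz, and its measure is normalized to $1$. We take $p=2$ if $N\le2$ and $p=N/(N-1)$ if $N\ge3$. As in [6], for $N\ge3$ we also allow $N/(N-1)<p\le2$, provided $\|v\|_p\le C\|Av\|_2$ for all $v\in L^p(\Omega)$. Problems (2) and (3) are posed on the vector space

$$V=\{v\in L^p(\Omega)\cap \mathrm{BV}(\Omega)\ :\ Av\in L^2(\Omega)\},$$

and $\langle\cdot,\cdot\rangle$ is the scalar product of $L^2(\Omega)$. The assumptions are those of [6, Theorem 2.1], renumbered.

- **H1.** $A:L^p(\Omega)\to L^p(\Omega)$ is linear and bounded.
- **H2.** $A1=1$.
- **H3.** $u_0$ belongs to the closure $X$ of $A(V)$ in $L^2(\Omega)$.
- **H4.** $0<\sigma\le\sigma_0$, where $\sigma_0=\|u_0-c_0\|_2$ and $c_0=\int_\Omega u_0$.

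About the total variation we use only its definition,

$$J(v)=\sup\Big\{\int_\Omega v\,\operatorname{div}\phi\ :\ \phi\in C_c^\infty(\Omega;\mathbb R^N),\ |\phi|\le1\Big\}, \tag{4}$$

and the Poincaré–Sobolev inequality [2, Sect. 3.4]: with $q=2$ if $N\le2$ and $q=N/(N-1)$ otherwise,

$$\Big\|v-\int_\Omega v\Big\|_q\le C_\Omega\, J(v)\qquad\text{for all }v\in\mathrm{BV}(\Omega). \tag{5}$$

In particular, $J$ is a seminorm on $V$ that vanishes exactly on the constants.

*Remark.* The regularity and connectedness of $\Omega$ enter only through (5), on which [6] also relies. Connectedness is implicit there and cannot be dropped. If $\Omega$ has two components of equal measure, $u_0$ equals $1$ on one and $-1$ on the other, and $A$ is the identity, then both functions $(1\pm\sigma)u_0$ solve (2).

## 2. Existence, uniqueness and the multiplier for (2)

**Theorem 2.1** (Chambolle–Lions). *In the above setting, assume H1–H4. Then (2) has a solution $u\in V$, and $Au$ is the same for all solutions. There is a $\lambda\ge0$ for which (2) and (3) have the same solutions. If $\sigma<\sigma_0$, this $\lambda$ is unique, and*

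$$\lambda=\frac{J(u)}{\langle u_0-Au,\,Au\rangle}>0. \tag{6}$$

*If $A$ is injective, the common solution of the two problems is unique.*

The case $\sigma=\sigma_0$ is immediate. The constant $c_0$ satisfies both constraints and $J(c_0)=0$. Hence every solution of (2), or of (3) with $\lambda=0$, is constant, and the condition on the mean leaves only $c_0$.

In the rest of this section, $\sigma<\sigma_0$.

### 2.1. Existence of a minimizer

We first minimize $J$ on

$$K=\{v\in V\ :\ \|Av-u_0\|_2\le\sigma\}.$$

This set is nonempty by H3, since $\sigma>0$. It contains no constant $c$, since $\|Ac-u_0\|_2=\|c-u_0\|_2\ge\sigma_0$.

By H2 we have $v=Av+(I-A)(v-\int_\Omega v)$. Together with H1, (5) and $p\le2$, this gives

$$\|v\|_p\le C\big(\|Av\|_2+J(v)\big)\qquad\text{for all }v\in V. \tag{7}$$

(For the additional exponents allowed when $N\ge3$, (7) holds by assumption.) A minimizing sequence is therefore bounded in $L^p(\Omega)$. As $1<p<\infty$, a subsequence converges weakly to some $u\in L^p(\Omega)$.

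Both $J(v)$, by (4), and

$$\|Av-u_0\|_2=\sup\Big\{\int_\Omega (Av-u_0)\varphi\ :\ \varphi\in L^\infty(\Omega),\ \|\varphi\|_2\le1\Big\}$$

are suprema, possibly infinite, of continuous affine functions of $v\in L^p(\Omega)$. They are thus weakly lower semicontinuous. It follows that $u\in K$ and that $u$ minimizes $J$ on $K$. Since $u$ is not constant, $J(u)>0$.

### 2.2. Construction of the multiplier

**Proposition 2.2.** *Assume H1–H3 and $0<\sigma<\sigma_0$. Let $u$ minimize $J$ on $K$, and put $r=u_0-Au$. Then $u$ solves (2), $\langle r,Au\rangle>0$, and the number $\lambda$ defined by (6) satisfies*

$$\lambda\langle r,Av\rangle\le J(v)\qquad\text{for all }v\in V. \tag{8}$$

*Proof.* Let $w\in V$ satisfy $J(w)<J(u)$. For $0<t\le1$, convexity gives $J(u+t(w-u))<J(u)$, so $u+t(w-u)\notin K$. Thus

$$\|r-tA(w-u)\|_2^2>\sigma^2\ge\|r\|_2^2. \tag{9}$$

Taking $w=0$ and letting $t\to0$, we find $\|r\|_2=\sigma$. For general $w$, we expand the square in (9), cancel $\|r\|_2^2$, divide by $t$ and let $t\to0$. This gives $\langle r,Aw\rangle\le\langle r,Au\rangle$.

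Given $v\in V$ and $s>J(v)$, we may take $w=(J(u)/s)\,v$. Multiplying by $s$ and letting $s$ decrease to $J(v)$, we obtain

$$J(u)\,\langle r,Av\rangle\le J(v)\,\langle r,Au\rangle\qquad\text{for all }v\in V. \tag{10}$$

If $\langle r,Au\rangle\le0$, then (10) applied to $\pm v$ shows that $r$ is orthogonal to $A(V)$, hence to $X$. But $r\in X$ by H3, so $r=0$, contradicting $\|r\|_2=\sigma>0$. Therefore $\langle r,Au\rangle>0$, and dividing (10) by this number gives (8).

Finally, (8) with $v=\pm1$ gives $\int_\Omega r=0$. So $u$ satisfies both constraints of (2). It solves (2) because every function satisfying these constraints lies in $K$. $\square$

### 2.3. Equivalence with problem (3)

Let $u$, $r$ and $\lambda$ be as in Proposition 2.2. Write $Av-u_0=(Av-Au)-r$ and expand the square. Since $J(u)=\lambda\langle r,Au\rangle$, we get for every $v\in V$

$$E_\lambda(v)-E_\lambda(u)=\big[J(v)-\lambda\langle r,Av\rangle\big]+\frac\lambda2\|Av-Au\|_2^2. \tag{11}$$

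The bracket is non-negative by (8). Hence $u$ solves (3). Moreover, any solution $v$ of (3) has $Av=Au$, hence $J(v)=J(u)$, and so solves (2). Conversely, a solution $v$ of (2) has $J(v)=J(u)$ and $\|Av-u_0\|_2=\sigma$, so $E_\lambda(v)=E_\lambda(u)$ and $v$ solves (3).

The two problems therefore have the same solutions, all with the same image under $A$. If $A$ is injective, there is only one.

Suppose lastly that $u$ also solves (3) for a parameter $\mu\ge0$. Then $\mu>0$, because $u$ is not constant. The function $t\mapsto E_\mu(tu)=tJ(u)+\frac\mu2\|tAu-u_0\|_2^2$ on $(0,\infty)$ is minimal at $t=1$. Its derivative vanishes there, that is,

$$J(u)=\mu\,\langle u_0-Au,Au\rangle. \tag{12}$$

Thus $\mu=\lambda$, and Theorem 2.1 is proved. $\square$

## 3. Some remarks about the proof

*Remark 1.* The passage to the convex set $K$, the observation that H2 makes the constraint on the mean automatic, and the use of (12) for uniqueness come from [6]. Section 2.1 is the usual direct method; see also [1].

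Condition (8), with equality at $u$, is the familiar optimality condition for a one-homogeneous penalty; see Meyer [13] for denoising and [4] for general operators. The bracket in (11) is a Bregman distance, as used in [5]. Inequality (10) is the alignment condition of gauge optimization [9, 10], whose necessity is deduced from strong duality in $\mathbb R^n$ in [8, Proposition 5.3].

The simplification offered here is to read (10) directly from (9), before any multiplier is available, and to derive the theorem from it. The adjoint of $A$ never appears, and Sects. 2.2 and 2.3 use no topology on $V$. This is why continuity of $A$ into $L^2(\Omega)$ plays no role.

*Remark 2.* In [6], problem (3) is also stated for critical points and for parameters of either sign. Call $u$ critical for $E_\mu$ if its one-sided derivatives in all directions of $V$ are non-negative. The directions $\pm u$ then give (12). Hence, for $\sigma<\sigma_0$, a solution of (2) is not critical for $E_\mu$ for any real $\mu\ne\lambda$.

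*Remark 3.* A footnote in [6] considers data $u_0\in L^2(\Omega)$ at a distance $\delta>0$ from $X$. Our proof applies when $\delta<\sigma\le\sigma_0$, since H3 was used only twice. It ensured that $K\neq\emptyset$, which remains true. It also excluded $r\perp X$; but in that case $Au$ would be the projection of $u_0$ on $X$, so that $\sigma=\|r\|_2=\delta$. The value $\sigma=\delta$ corresponds to zero noise for the projected data. It lies outside Theorem 2.1, and $K$ may then be empty.

We end with the correspondence in the other direction, from $\lambda$ to $\sigma$ [6, Lemma 2.3]. In [6] it is a step in the proof of the theorem, while here it is a consequence.

**Corollary 3.1.** *Assume H1–H3 and $\sigma_0>0$. For each $\lambda\ge0$ there is a unique $\sigma(\lambda)\in(0,\sigma_0]$ such that (3) has the same solutions as (2) with $\sigma=\sigma(\lambda)$. The function $\sigma(\cdot)$ is continuous and nonincreasing, maps $[0,\infty)$ onto $(0,\sigma_0]$, and is strictly decreasing where it is less than $\sigma_0$.*

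*Proof.* We have seen that $\sigma(0)=\sigma_0$. Let $\lambda>0$. By (7) and the semicontinuity established in Sect. 2.1, $E_\lambda$ has a minimizer. Let $u$ be any minimizer and put $s=\|Au-u_0\|_2$. Differentiating $E_\lambda(tu)$ gives (12) with $\mu=\lambda$. If $s=0$, then $J(u)=0$ and $u_0=Au$ is constant, which is excluded. The inequality $E_\lambda(u)\le E_\lambda(c_0)$ gives $s\le\sigma_0$, with equality only if $u=c_0$.

If $c_0$ is the only minimizer, then $\sigma(\lambda)=\sigma_0$. Otherwise we can choose $u$ with $0<s<\sigma_0$. Since $u$ minimizes $E_\lambda$, it minimizes $J$ on the set $K$ defined with $\sigma=s$. By Proposition 2.2 and (12), $\lambda$ is the multiplier (6) for this noise level, so $\sigma(\lambda)=s$ by Sect. 2.3. In both cases $\sigma(\lambda)$ is unique, being the common value of $\|Av-u_0\|_2$ on the solutions of (3).

By Theorem 2.1, $\sigma(\cdot)$ takes every value in $(0,\sigma_0]$, and each value below $\sigma_0$ exactly once. We conclude as in [6]. If $u^\lambda$ and $u^\mu$ solve (3) for $\lambda$ and $\mu$, adding $E_\lambda(u^\lambda)\le E_\lambda(u^\mu)$ and $E_\mu(u^\mu)\le E_\mu(u^\lambda)$ yields

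$$(\lambda-\mu)\big(\sigma(\lambda)^2-\sigma(\mu)^2\big)\le0.$$

So $\sigma(\cdot)$ is nonincreasing, and it is continuous because its range is an interval. $\square$
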